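\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{invariant}{Invariant}
\newcommand{\LBIF}{\textsf{LBIF}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Load Balancing with Item Fragmentation and\\ Any Number of Bins: An Exact Algorithm and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In load balancing with item fragmentation, $N$ items of total size $W$ are cut into integer fragments and placed into $B$ bins whose loads may differ by at most one. The largest number of fragments in a bin is to be minimized. The problem is NP-hard. Bals et al.\ [2026] solve it in $\cO(N)$ time when $B\ge N$, and obtain an $(\OPT+1)$-approximation in $\cO(N\log N)$ time otherwise.

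We give an exact algorithm for every $B$. Let $\rho=(N-1)\bmod B$ if $B<N$, and $\rho=0$ otherwise. Let $p$ be the smaller of $\lceil W/B\rceil$ and the largest item size. Our algorithm takes $\cO(N)+p^{\cO(\min\{\rho,p\})}$ time. This is linear for arbitrary item sizes if $B\ge N$ or $B$ divides $N-1$, and for arbitrary $B$ if $p=o(\log N/\log\log N)$. Its first phase is an $\cO(N)$-time $(\OPT+1)$-approximation for all instances. Under the Exponential Time Hypothesis (ETH), neither $2^{o(N)}p^{o(\rho)}$ nor $2^{\cO(p^{1-\varepsilon})}N^{\cO(1)}$ time suffices.

We also determine which numbers of bins allow polynomial time for arbitrary item sizes. Besides $\rho=0$, this is possible if $0\le 2B-N=\cO(1)$. Under ETH, it is impossible along every efficiently computable, polynomially growing sequence of pairs $(N,B)$ that eventually avoids these cases. In particular, the case $B=N-1$ takes linear time, whereas the case $B=N-2$ is NP-hard.
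\end{abstract}

\section{Introduction}

A parallel computation ends when its busiest processor does, so divisible work is usually spread as evenly as possible. Dividing has a price, however, because a processor pays a setup cost for each job that it touches. Among all even distributions, we would therefore like one in which no processor touches many jobs.

Kobert et al.~\cite{Kobert} formalized this problem for phylogenetic inference. There, the items (jobs) are the partitions of a sequence alignment, the size of an item is its number of sites, and the bins are processors. They showed NP-hardness and gave an algorithm with additive error one. Bals et al.~\cite{Bals} recently found that the problem is solvable exactly, in linear time, if the number $B$ of bins is at least the number $N$ of items. For $B<N$, they fall back on the approximation.

In this paper, we remove the assumption $B\ge N$. The optimum always equals $\lceil N/B\rceil$ or $\lceil N/B\rceil+1$. For $B<N$, the cost of distinguishing the two values is governed by the remainder of $N-1$ modulo $B$. We give an exact algorithm that takes linear time plus a term depending only on this remainder and on the largest possible size of a fragment. The term is constant when the remainder is zero. We complement the algorithm with lower bounds on this term, and with a classification of the pairs $(N,B)$ that admit polynomial time.

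\paragraph{Related work.}
The closest work is~\cite{Bals}. Its pairing of a small item with part of a large one also underlies the alias method for sampling~\cite{Walker,Vose}. For equal bins with $k$ fragments each, the moving-window algorithm of Shachnai and Tamir~\cite{ST} finds an assignment in polynomial time if $kB\ge N+B-1$. Our first phase combines their window with the small/large classification, which avoids sorting and accommodates two different loads. For equal loads and two fragments per bin, the greedy solution for $B\ge N-1$ and a reduction of $B=N-2$ to Subset Sum are known from a programming contest task~\cite{NOI}. Lemma~\ref{lem:groups} generalizes the argument behind that reduction.

In bin packing with splittable items and cardinality constraints, bins need not be filled completely. That problem is strongly NP-hard for each fixed bound $k\ge2$ on the fragments per bin~\cite{Chung,EvS}. Approximation schemes are known for the number of bins~\cite{ELvS} and for the largest load~\cite{JL}. These relax a quantity that is fixed in our problem. Moreover, the hardness proofs choose the numbers of items and bins, whereas we must handle prescribed ones.

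Our second phase borrows three ideas from parameterized scheduling. Preassigning frequent job sizes is due to Mnich and Wiese~\cite{MW} and was sharpened by Govzmann, Mnich and Omlor (see~\cite{JKZ}). Reserving copies of one size, so that large loads matter only modulo that size, is due to Rohwedder~\cite{Rohwedder}. Solving block-structured integer programs by repeated halving follows Jansen et al.~\cite{JKPT}. Sections~\ref{sec:reduce}, \ref{sec:bundles} and~\ref{sec:many} adapt these ideas to fragments. The main new arguments are the reduction to a few small groups in Section~\ref{sec:few} and the classification in Section~\ref{sec:regimes}.

\subsection{Formal Problem Definition and Our Contribution}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Load Balancing with Item Fragmentation} (\LBIF)\\
\textbf{Input:} Positive integers $s_1,\dots,s_N$ with sum $W$, and a positive integer $B$.\\
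\textbf{Output:} A nonnegative integer $N\times B$ matrix in which row $i$ sums to $s_i$, every column sums to $\lfloor W/B\rfloor$ or $\lceil W/B\rceil$, and the largest number of nonzero entries in a column is minimum.
\end{minipage}}
\medskip

Rows are \emph{items}, columns are \emph{bins}, and nonzero entries are \emph{fragments}. As in~\cite{Bals}, we call the objective value the \emph{combinatorial load}, write $\OPT$ for its minimum, and charge constant time per arithmetic operation. The state of the art is as follows.

\begin{theorem}[Kobert et al.~\cite{Kobert}]\label{the:kobert}
\LBIF{} is NP-hard, and combinatorial load at most $\OPT+1$ can be achieved in $\cO(N\log N+B)$ time.
\end{theorem}

\begin{theorem}[Bals et al.~\cite{Bals}]\label{the:bals}
If $B\ge N$, then $\OPT\le2$, and an optimal assignment, encoded in $\cO(N)$ space, can be computed in $\cO(N)$ time.
\end{theorem}

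Our bounds use the two parameters
\[
\rho=\begin{cases}0&\text{if }B\ge N,\\ (N-1)\bmod B&\text{if }B<N,\end{cases}
\qquad\qquad
p=\min\Bigl\{\lceil W/B\rceil,\ \max_i s_i\Bigr\}.
\]
No fragment is larger than $p$, but either the items or the bins may be much larger. Our main result contains the algorithmic statement of Theorem~\ref{the:bals} as part of the case $\rho=0$.

\begin{theorem}\label{the:main}
For every instance of \LBIF, an optimal assignment, encoded in $\cO(N)$ space, can be computed deterministically in time
\[
\cO(N)+p^{\cO(\min\{\rho,\,p\})}.
\]
An assignment with combinatorial load at most $\OPT+1$ can be computed in $\cO(N)$ time.
\end{theorem}

The second statement improves the $\cO(N\log N)$ bound of~\cite{Bals}. The first gives the following.

\begin{corollary}
\LBIF{} can be solved exactly in $\cO(N)$ time in each of these cases:
\begin{enumerate}
\item[(a)] $B\ge N$ or $B$ divides $N-1$, with arbitrary item sizes;
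\item[(b)] $\rho=\cO(1)$, for instance $B\ge N-\cO(1)$ or $B=\cO(1)$, and $p=N^{o(1)}$;
\item[(c)] $p=o(\log N/\log\log N)$, with arbitrary $B$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case, $\min\{\rho,p\}\log p=o(\log N)$.
\end{proof}

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $n$ variables has no $\cO(2^{\delta n})$-time algorithm. A short reduction transfers the lower bounds of~\cite{BDW,CJZ} to \LBIF. It shows that the exponent $\rho$ is optimal up to a constant factor, and the exponent $p$ up to a factor $p^{\varepsilon}$.

\begin{theorem}\label{the:eth}
Assuming ETH, \LBIF{} can be solved neither in $2^{o(N)}p^{o(\rho)}$ time nor, for any $\varepsilon\in(0,1)$, in $2^{\cO(p^{1-\varepsilon})}N^{\cO(1)}$ time.
\end{theorem}

Finally, we ask which conditions on $N$ and $B$ alone can replace $B\ge N$ if polynomial time is enough. A \emph{regime} is a sequence of pairs $(N_n,B_n)_{n\ge1}$ that is computable in $n^{\cO(1)}$ time and satisfies $n\le N_n\le n^{\cO(1)}$. An instance belongs to the regime if its pair $(N,B)$ occurs in the sequence. Define
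\[
\eta(N,B)=\begin{cases}0&\text{if }\rho=0,\\ 2B-N&\text{if }\rho\ge1\text{ and }N\le 2B,\\ N&\text{if }\rho\ge1\text{ and }N>2B.\end{cases}
\]

\begin{theorem}\label{the:regimes}
\begin{enumerate}
\item[(a)] \LBIF{} can be solved in $N^{\cO(1+\eta)}$ time, and hence in polynomial time on every regime on which $\eta$ is bounded.
\item[(b)] Assuming ETH, \LBIF{} has no polynomial-time algorithm on any regime on which $\eta$ tends to infinity.
\item[(c)] \LBIF{} is NP-hard on every regime on which $\eta\ge N^{\Omega(1)}$.
\end{enumerate}
\end{theorem}

Thus the difficulty is not monotone in $B$. The problem takes linear time for $N=B+1$ and is NP-hard for $N=B+2$. It is polynomial for $N=2B$, linear for $N=2B+1$, and NP-hard again for $N=2B+2$.

\subsection{Paper Organization and Overview of the Algorithm}

By Theorem~\ref{the:bals}, we may assume $B<N$ from now on. We write
\[
k=\lceil N/B\rceil,\qquad q=k-1,\qquad d=N-qB=\rho+1,\qquad \ell=\lceil W/B\rceil .
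\]
Then $1\le q<\ell$, $1\le d\le B$, $kB<N+B<2N$, and $W\le Np$. Every item yields a fragment, so $\OPT\ge k$. In any assignment, exactly $t=W-B(\ell-1)$ bins have load $\ell$ and the others have load $\ell-1$. We fix these \emph{target loads} in advance. We sometimes allow a bin to hold several fragments of one item and count them separately. Merging them cannot increase the combinatorial load.

The algorithm has two phases. The first (Section~\ref{sec:plusone}) reaches combinatorial load at most $k+1$ in linear time, and reaches $k$ if $d=1$. The second (Section~\ref{sec:exact}) decides whether $k$ is attainable. This turns out to mean that the instance splits into $d$ self-contained groups of items and bins. If $d$ is small, we search for a small part of each group and complete the parts greedily. If $d$ is large, we instead determine how many fragments of each size to use. Section~\ref{sec:limits} proves Theorems~\ref{the:eth} and~\ref{the:regimes}, and Section~\ref{sec:con} concludes.

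\section{Combinatorial Load at Most $k+1$}\label{sec:plusone}

We solve the following task, for integers $a,m\ge1$. There are $m$ bins with target loads in $\{\ell-1,\ell\}$ and $am+1$ items with nonnegative integer sizes. The total size equals the total target load. Each bin is to be filled with at most $a+1$ fragments.

\subsection{The Algorithm}

Call an item of size $s$ \emph{small} if $as\le\ell-1$ and \emph{large} if $as\ge\ell$. By integrality, every item is one or the other. We keep the items in a double-ended queue, inserting small items at the front and large items at the back. Items of size zero are treated like all others. Algorithm~\ref{alg:window} fills one bin per iteration and inspects only the two ends of the queue.

\begin{algorithm}[ht]
\DontPrintSemicolon
Insert all items into the queue\;
\While{at least two bins are empty}{
Pick an empty bin and let $c$ be its target load\;
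Remove the first $a$ items $z_1,\dots,z_a$ and the last $a+1$ items $z_{a+1},\dots,z_{2a+1}$\;
Find the least $i\in\{1,\dots,a+1\}$ with $z_i+\dots+z_{i+a}\ge c$\;
Put $z_i,\dots,z_{i+a-1}$ into the bin, and fill the bin with a fragment of $z_{i+a}$\;
Reinsert the rest of $z_{i+a}$ and the $a$ unused items\;
}
Put all remaining items into the last bin\;
\caption{Filling $m$ bins with $am+1$ items.\label{alg:window}}
\end{algorithm}

\subsection{Analysis}

\begin{invariant}\label{inv}
When $m'$ bins are empty, the queue holds $am'+1$ items of nonnegative size, with the small ones before the large ones. Their total size is the total target load of the empty bins.
\end{invariant}

\begin{observation}\label{obs:ends}
If Invariant~\ref{inv} holds at the start of an iteration, then $z_1+\dots+z_a\le c\le z_{a+1}+\dots+z_{2a+1}$.
\end{observation}
\begin{proof}
Since $m'\ge2$, the queue has at least $2a+1$ items. Their total size is $c+C$, where $C$ is the total target load of the other empty bins. We have $(m'-1)(\ell-1)\le C\le(m'-1)\ell$.

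If the first $a$ items are small, their sum is at most $\ell-1\le c$. Otherwise, the other $a(m'-1)+1$ items are all large, and their sum is at least $(m'-1)\ell\ge C$. The first inequality follows in both cases.

If the last $a+1$ items are large, their sum is at least $\ell\ge c$. Otherwise, the other $a(m'-1)$ items are all small, and their sum is at most $(m'-1)(\ell-1)\le C$. The second inequality follows in both cases.
\end{proof}

\begin{lemma}\label{lem:window}
Algorithm~\ref{alg:window} runs in $\cO(am)$ time and fills every bin exactly, using at most $a+1$ fragments per bin.
\end{lemma}
\begin{proof}
The invariant holds initially. Suppose it holds before an iteration. The index $i$ exists by Observation~\ref{obs:ends}. We also have $z_i+\dots+z_{i+a-1}\le c$, by that observation if $i=1$ and by the minimality of $i$ otherwise. So the amount taken from $z_{i+a}$ lies between $0$ and $z_{i+a}$. The iteration removes one bin, $a$ items, and total size $c$, which preserves the invariant. In the end, $a+1$ items fill the last bin exactly. With a running sum, each iteration takes $\cO(a)$ time.
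\end{proof}

\begin{corollary}\label{cor:plusone}
Combinatorial load at most $k+1$ can be achieved in $\cO(N)$ time. If $\rho=0$, then combinatorial load $k$ can be achieved in $\cO(N)$ time.
\end{corollary}
\begin{proof}
Add items of size zero until there are $kB+1\le2N$ items, and take $a=k$. If $\rho=0$, then $N=qB+1$, and we take $a=q$ without adding items.
\end{proof}

\section{Combinatorial Load Exactly $k$}\label{sec:exact}

It remains to decide whether $\OPT=k$ and, if so, to construct a corresponding assignment.

\subsection{A Characterization by Groups}

The \emph{surplus} of a set of items and bins is its total item size minus its total target load. Its \emph{deficit} is the negative of its surplus. The set is \emph{balanced} if its surplus is zero. A \emph{group} consists of $m$ bins and $qm+1$ items, for some $m\ge0$.

\begin{lemma}\label{lem:groups}
The following are equivalent.
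\begin{enumerate}
\item[(a)] $\OPT=k$.
\item[(b)] There are $d$ pairwise disjoint balanced groups.
\item[(c)] The items can be partitioned into $d$ sets such that each set has, for some $m\ge1$, exactly $qm+1$ items and total size in $[m(\ell-1),m\ell]$.
\end{enumerate}
Given groups as in (b) or sets as in (c), an optimal assignment can be constructed in $\cO(N)$ time.
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b). Join every item to the bins that hold its fragments. Each connected component is balanced. A component with $n$ items and $m$ bins has at least $n+m-1$ and at most $km$ edges, so its \emph{excess} $n-qm$ is at most $1$. The excesses sum to $d\ge1$. While some part has excess at most $0$, there is another part, and we merge the two. All parts remain balanced and have excess at most $1$. At the end, every part has excess $1$, so we have $d$ balanced groups.

(b)$\Rightarrow$(c). The items and bins outside the groups form a balanced set with exactly $q$ items per bin. Add them to the first group. Each group has a bin, since sizes are positive. The item sets of the groups satisfy (c).

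(c)$\Rightarrow$(a). The values $m$ sum to $(N-d)/q=B$. Give a set of total size $w$ exactly $m$ bins, of which $w-m(\ell-1)\in[0,m]$ have target load $\ell$. This uses $W-B(\ell-1)=t$ such bins in total, as required. Apply Lemma~\ref{lem:window} to each set with $a=q$. This takes $\cO(qB)=\cO(N)$ time.
\end{proof}

\subsection{Reducing the Target Load}\label{sec:reduce}

If the bins are much larger than the items, most of their content can be fixed in advance. Let $n_v$ be the number of items of size $v$, and let $r_v=\max\{0,\lfloor n_v/B\rfloor-2p-2\}$.

\begin{lemma}\label{lem:balance}
If $\OPT=k$, then in some optimal assignment every bin holds at least $r_v$ uncut items of size $v$, for all $v\in\{1,\dots,p\}$.
\end{lemma}
\begin{proof}
Fix the fragments of an optimal assignment, and add dummy fragments of size zero until each bin has exactly $k$. Among all ways to distribute these fragments with $k$ per bin and with the correct loads, choose one that minimizes $\Phi=\sum_{b}\sum_{w=0}^p f_{b,w}^2$. Here, $f_{b,w}$ is the number of fragments of size $w$ in bin $b$. We claim that $f_{b,v}-f_{b',v}\le2p+1$ for all $b,b',v$.

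Suppose not. Cancel equal fragments of $b$ and $b'$ against each other as long as possible, and pair the remaining fragments of $b$ with those of $b'$ arbitrarily. The differences within the pairs are nonzero integers in $[-p,p]$, with total in $\{-1,0,1\}$. They can be ordered so that all prefix sums lie in $[-p,p]$. To do so, append a negative difference if the current sum is nonnegative, and a positive one otherwise. Once this is impossible, the remaining differences have the same sign and lead monotonically to the total.

If there are at least $2p+1$ pairs, two of the first $2p+2$ prefix sums, including the empty one, coincide. This gives a nonempty set of at most $2p+1$ pairs whose differences sum to zero. Remove it and repeat until at most $2p$ pairs remain. At least $2p+2$ pairs contain a fragment of size $v$, so some removed set contains one. Swap the two fragments of each pair in that set. The loads and the numbers of fragments do not change. For each size $w$, some number $g_w\le\delta_w:=|f_{b,w}-f_{b',w}|$ of fragments moves from the bin that has more of them to the other bin. Hence $\Phi$ drops by $2\sum_w g_w(\delta_w-g_w)$. This is positive because $0<g_v\le 2p+1<\delta_v$, which proves the claim.

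There are $kB<N+B$ fragments, so fewer than $B$ items are cut. At least $n_v-B$ items of size $v$ are thus uncut. Suppose that $r_v>0$. By the claim, every bin has at least $(n_v/B-1)-(2p+1)\ge r_v$ fragments of size $v$. Since $r_vB\le n_v-B$, we can permute the fragments of size $v$ so that each bin receives $r_v$ uncut items.
\end{proof}

\begin{lemma}\label{lem:reduce}
In $\cO(N+p)$ time, the task of finding an assignment with combinatorial load $\lceil N/B\rceil$ reduces to the same task on an instance with $\ell\le5p^3$. The reduction preserves $B$, $d$, and the inequality $B<N$. It increases neither $N$ nor $p$.
\end{lemma}
\begin{proof}
If $p=\ell$, there is nothing to do. Otherwise, all sizes are at most $p$. For each $v$, put $r_v$ items of size $v$ into every bin and delete them from the instance. This lowers $k$ by $\sum_vr_v$ and all target loads by $\sum_v vr_v$. It leaves $N\bmod B$ unchanged, and if anything is deleted, more than $B$ items remain. A solution of the new instance extends to the old one. Conversely, if the old instance has a solution, then so does the new one, by Lemma~\ref{lem:balance}. Fewer than $(2p+3)B$ items of each size remain, so the new value of $\ell$ is at most $(2p+3)p(p+1)/2\le5p^3$.
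\end{proof}

\subsection{From Congruences to Exact Sums}\label{sec:bundles}

The items may still be arbitrarily large compared with $p$. We handle this by working modulo an integer $u\ge1$. A \emph{bundle} is a nonempty list of at most $u$ integers whose sum is divisible by $u$.

\begin{observation}\label{obs:bundles}
A list of $n$ integers can be split, in $\cO(n+u)$ time, into bundles and a remainder of fewer than $u$ entries. The remainder is empty if the sum of the list is divisible by $u$.
\end{observation}
\begin{proof}
Push the entries onto a stack, keeping its prefix sums, including the empty one, distinct modulo $u$. An array records which residues occur. When a push repeats a residue, pop the entries above the earlier occurrence. They form a bundle. The final stack is the remainder.
\end{proof}

The next lemma is Rohwedder's completion argument~\cite[Section~2]{Rohwedder}, extended to negative entries of any magnitude.

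\begin{lemma}\label{lem:complete}
Let $u,h,L$ be positive integers, and let $\sigma_1,\dots,\sigma_h$ be nonnegative multiples of $u$. Let $Y$ be a list of integers, each at most $L$, with sum $\sigma_1+\dots+\sigma_h$. If $Y$ contains at least $hL$ copies of $u$, then it can be split in $\cO(|Y|)$ time into $h$ lists with sums $\sigma_1,\dots,\sigma_h$.
\end{lemma}
\begin{proof}
Set $hL$ copies of $u$ aside. The other entries have a sum divisible by $u$, so they split into bundles. Each bundle has sum at most $Lu$. The \emph{demand} of list $i$ is $\sigma_i$ minus the sum that it has received so far. We keep all demands nonnegative multiples of $u$.

First give all bundles with nonpositive sum to list $1$. While a bundle remains, the total demand equals the sum of all undistributed entries, which is at least $hLu$. So some list has demand at least $Lu$, and we give the bundle to the first such list. Finally, the copies set aside meet the remaining demands exactly. Demands only decrease after the first step, so one pass over the lists suffices. The time bound follows since $h\le|Y|$ and $u\le L\le|Y|$.
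\end{proof}

\subsection{The Case $\rho\le p$: Searching for Short Groups}\label{sec:few}

The groups in Lemma~\ref{lem:groups} may all have to be very large. We show that their existence nevertheless has a small certificate.

A \emph{cell} is a bin together with $q$ items. Its deficit is at most $\ell$. We can write any group as one \emph{root} item plus cells. Adding or removing cells turns a group into a group. A \emph{pivot} is a pair $(v,c)$ of a positive integer $v$ and a load $c\in\{\ell-1,\ell\}$ such that $u=c-qv$ is positive. There are at most $2\ell/q$ pivots. A \emph{reserve} for the pivot consists of $d\ell$ disjoint cells, each made of a bin with target load $c$ and $q$ items of size $v$. Each of these cells has deficit $u$. Finally, a group is \emph{short} if it has at most $K=4d\ell^3$ bins.

\begin{lemma}\label{lem:short}
We have $\OPT=k$ if and only if at least one of the following holds.
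\begin{enumerate}
\item[(i)] There are $d$ pairwise disjoint short balanced groups.
\item[(ii)] For some pivot $(v,c)$, there are a reserve and $d$ short groups, all pairwise disjoint, such that the surplus of each group is a nonnegative multiple of $u=c-qv$.
\end{enumerate}
Given the objects in (i) or (ii), an optimal assignment can be constructed in $\cO(N)$ time.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ In case (i), apply Lemma~\ref{lem:groups}. In case (ii), there are exactly $q$ items per bin outside the groups and the reserve. Arrange them into cells arbitrarily. Let $Y$ list the deficits of these cells and of the reserve cells. The whole instance is balanced, so the sum of $Y$ is the total surplus of the groups. Lemma~\ref{lem:complete}, with $h=d$ and $L=\ell$, distributes the cells so that every group becomes balanced. Now apply Lemma~\ref{lem:groups}.

$(\Rightarrow)$ Take $d$ disjoint balanced groups. We distinguish two cases.

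\emph{Some group contains the items and bins of a reserve.} Remove this reserve from the group. All $d$ surpluses are now nonnegative multiples of the corresponding $u$. We shorten each group while keeping this property. Write the group as a root plus cells, and apply Observation~\ref{obs:bundles} to the surpluses of the cells. The root and the remainder together have a surplus that is divisible by $u$ and greater than $-u\ell$. Discard all bundles with nonpositive surplus, which does not decrease the surplus of the group. Each remaining bundle has surplus at least $u$. If more than $\ell$ bundles remain, keep only $\ell$ of them. The surplus then still exceeds $-u\ell+\ell u=0$. At most $(\ell+1)u\le K$ bins are left, so (ii) holds.

\emph{No group contains the items and bins of a reserve.} Write a group as a root plus cells. A cell with target load $c$ and negative surplus has an item of some size $v$ with $qv<c$. Charge the cell to the pivot $(v,c)$. If a pivot were charged $qd\ell$ times, the group would contain $qd\ell$ items of size $v$ and at least $d\ell$ bins with target load $c$, which make up a reserve. Hence at most $(2\ell/q)\cdot qd\ell=2d\ell^2$ cells have negative surplus, and their total deficit is at most $2d\ell^3$. As the group is balanced, at most $2d\ell^3$ cells have positive surplus. Discarding the cells with surplus zero leaves a short balanced group, so (i) holds.
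\end{proof}

\begin{lemma}\label{lem:few}
In $\cO(N)+(d\ell)^{\cO(d)}$ time, we can decide whether $\OPT=k$ and, if so, construct an optimal assignment.
\end{lemma}
\begin{proof}
We test (i) once and (ii) once per pivot. First, we bucket the items of size at most $K\ell$ by size, in $\cO(N+K\ell)$ time. Call the other items \emph{oversized}. There are at most $W/(K\ell)\le B/K\le N/\ell$ of them.

For (i), we ignore the oversized items, since no short balanced group contains one. For (ii), we set a reserve aside, and skip the pivot if there is none. The choice of the reserve is immaterial, because equal items and equal bins are interchangeable. We then replace the size of each oversized item by the integer in $(K\ell,K\ell+u]$ that is congruent to it modulo $u$. A short group with such an item has positive surplus before and after this change, and its surplus modulo $u$ stays the same. So the change does not affect (ii). It costs $\cO(N/\ell)$ time per pivot, and $\cO(N)$ time in total.

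In each test, all sizes are now at most $(K+1)\ell$. The $d$ short groups use at most $d(qK+1)$ items and $dK$ bins, so we keep at most that many items of each size and bins of each target load. Since $q<\ell$, only $(d\ell)^{\cO(1)}$ items and bins remain. A dynamic program scans them and either skips each one or adds it to one of the groups. Its state records, for each of the $d$ groups, the number of items, the number of bins, and the surplus. There are $(d\ell)^{\cO(d)}$ states, and the final state shows whether the required conditions hold. If a test succeeds, we recover the groups by backtracking and apply Lemma~\ref{lem:short} once, with the original sizes.
\end{proof}

\subsection{The Case $\rho>p$: Counting Fragments by Size}\label{sec:many}

When there are many groups, we instead cut the items and the bins into pieces separately, and require both sides to produce the same multiset of sizes. We use the following variant of the algorithm of Jansen et al.~\cite{JKPT}, with a proof for completeness. Its first step is the support argument of Eisenbrand and Shmonin~\cite{ES}.

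\begin{lemma}\label{lem:halving}
Let $\Delta\ge1$, let $V_1,\dots,V_\tau\subseteq\{-\Delta,\dots,\Delta\}^p$, and let $n\in\{0,\dots,2N\}^\tau$. An \emph{$n$-selection} picks $n_i$ vectors from each $V_i$, with repetition. In $(2\tau p\Delta)^{\cO(p)}\log N$ time, we can find an $n$-selection with sum zero, given as vectors with multiplicities, or report that none exists.
\end{lemma}
\begin{proof}
Let $\kappa=(2p\Delta)^{\cO(1)}$ be the least positive integer with $2^\kappa>(2\kappa\Delta+1)^{p+1}$. Suppose that a selection uses $\kappa$ distinct vectors from $V_i$. Two different subsets of these vectors have the same cardinality and the same sum. After removing their intersection, they are disjoint and nonempty. Replace one subset by the other repeatedly, until some vector disappears from the selection. In this way, every attainable sum is attained with fewer than $\kappa$ distinct vectors from each $V_i$.

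Such a selection contains $n'_i=\max\{0,\lfloor(n_i-\kappa)/2\rfloor\}$ disjoint pairs of equal vectors from $V_i$. Put $n''=n-2n'$, so that $n''_i\le\kappa+1$. The sum of the selection has the form $b=2b'+b''$, where $b'$ is the sum of an $n'$-selection and $b''$ is the sum of an $n''$-selection. Let $M=\tau(\kappa+1)\Delta$. Then $\|b''\|_\infty\le M$, and so $\|b\|_\infty\le M$ implies $\|b'\|_\infty\le M$. Let $F(n)$ be the set of sums of $n$-selections that lie in $[-M,M]^p$. We conclude that
\[
F(n)=\{2b'+b'':b'\in F(n'),\ b''\in F(n'')\}\cap[-M,M]^p .
\]
We compute $F(n'')$ directly, by adding its at most $\tau(\kappa+1)$ vectors one at a time, and we compute $F(n')$ recursively. The recursion reaches $F(0)=\{0\}$ after $\cO(\log N)$ levels. All sets involved have at most $(2M+1)^p$ elements. Backtracking yields the selection.
\end{proof}

\begin{lemma}\label{lem:many}
In $\cO(N)+\ell^{\cO(p)}$ time, we can decide whether $\OPT=k$ and, if so, construct an optimal assignment.
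\end{lemma}
\begin{proof}
Call an item \emph{huge} if its size is at least $2p^3$, and let $h$ be the number of huge items. A \emph{pattern} is a multiset over $\{1,\dots,p\}$. For $u\in\{1,\dots,p\}$, a \emph{$u$-solution} assigns
\begin{itemize}
\item to each bin, a pattern with at most $k$ elements that sums to its target load;
\item to each item that is not huge, a pattern that sums to its size;
\item to each huge item, a pattern with fewer than $u$ elements whose sum is congruent to its size modulo $u$.
\end{itemize}
We further require that the multiset union of the bin patterns contains the multiset union of the item patterns together with $hp$ additional copies of $u$. We claim that $\OPT=k$ if and only if a $u$-solution exists for some $u$.

$(\Rightarrow)$ The fragment sizes of an optimal assignment give a pattern for every bin and every item. If $h=0$, these form a $1$-solution. Otherwise, the huge items have at least $2hp^2$ fragments, so some size $u$ occurs at least $2hp$ times among them. Replace the pattern of each huge item by its remainder from Observation~\ref{obs:bundles}. Fewer than $hp$ of their fragments are kept, so at least $hp$ copies of $u$ are released.

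$(\Leftarrow)$ Let each item claim the elements of its pattern from the bin patterns, and let $Y$ list the unclaimed elements. For a huge item $i$, let $\sigma_i$ be $s_i$ minus the sum of its pattern. This is a multiple of $u$, and it is positive because the pattern sums to less than $p^2$. The bin patterns sum to $W$, so $Y$ sums to $\sum_i\sigma_i$. If $h=0$, then $Y$ is empty. Otherwise, Lemma~\ref{lem:complete} with $L=p$ distributes $Y$ among the huge items. Each element of a bin pattern now is a fragment of an item, and all items are assigned completely. The construction takes $\cO(N+p)$ time, since the bin patterns have at most $kB<2N$ elements.

To find a $u$-solution, encode each pattern by its vector $x\in\mathbb Z^p$ of multiplicities, and let $e_1,\dots,e_p$ be the unit vectors. A bin contributes $x$, a huge item contributes $-x-pe_u$, and any other item contributes $-x$. Add $2N$ slack objects, each of which contributes a vector from $\{0,-e_1,\dots,-e_p\}$. A $u$-solution exists exactly if the contributions can be chosen with sum zero.

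The options of a bin depend only on its target load. Those of an item depend only on its size, and for a huge item only on its size modulo $u$. So Lemma~\ref{lem:halving} applies with $\tau\le2p^3+p+3$ and $\Delta=\max\{\ell,2p^3\}$. The items that are not huge are counted once. The residues of the huge items are counted for each $u$, which takes $\cO(hp)=\cO(N)$ time because $2p^3h\le W\le Np$. Since $p\le\ell$, listing the options and calling Lemma~\ref{lem:halving} for all $u$ takes $\ell^{\cO(p)}\log N\le\ell^{\cO(p)}+\log^2N$ time. Expanding one successful selection into patterns takes a further $\cO(N)+\ell^{\cO(p)}$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Theorem~\ref{the:bals} covers $B\ge N$. For $B<N$, Corollary~\ref{cor:plusone} gives the approximation and settles $\rho=0$. If $\rho\ge1$, we apply Lemma~\ref{lem:reduce} to obtain $\ell\le5p^3$. We then use Lemma~\ref{lem:few} if $\rho\le p$, and Lemma~\ref{lem:many} otherwise. This takes $\cO(N)+p^{\cO(\rho)}$ or $\cO(N)+p^{\cO(p)}$ time, respectively. If combinatorial load $k$ turns out to be unattainable, the assignment from Corollary~\ref{cor:plusone} is optimal. The output is a list of at most $(k+1)B=\cO(N)$ fragments.
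\end{proof}

\section{Limits of Exact Algorithms}\label{sec:limits}

\subsection{The Two Exponents}

An instance of \textsc{Multiway Partition} consists of integers $g,T\ge1$ and positive integers $x_1,\dots,x_n$ with sum $gT$. It asks whether the numbers can be split into $g$ parts of sum $T$. Instances with $T=1$ or with some $x_i>T$ are trivial, and we exclude them. \emph{Adding a pair} means adding the numbers $1$ and $T-1$ and increasing $g$ by one. This preserves the answer, since a part that contains $T-1$ must be completed by a single $1$. Replacing each number equal to $T$ by a pair, we may assume that all $x_i<T$.

\begin{lemma}\label{lem:embed}
Let $B<N$, and consider an instance of \textsc{Multiway Partition} with $g=d$ and $n\le N$. Put $x_i=0$ for $n<i\le N$, and form the \LBIF{} instance with $B$ bins and sizes $s_i=T-x_i$. If $\OPT=k$, then the partition instance has a solution. Conversely, $\OPT=k$ if it has a solution whose parts have cardinalities $n_1,\dots,n_d$ with
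\begin{equation}\label{eq:bins}
\sum_{i=1}^d\lceil(n_i-1)/q\rceil\le B .
\end{equation}
\end{lemma}
\begin{proof}
We have $W=(N-d)T=qBT$, so all target loads equal $qT$. A group with item set $S$ and $m$ bins has surplus
\[
(qm+1)T-\sum_{i\in S}x_i-mqT=T-\sum_{i\in S}x_i .
\]
Hence $d$ disjoint balanced groups yield $d$ disjoint parts of sum $T$, and these contain all positive $x_i$. Conversely, give part $i$ exactly $m_i=\lceil(n_i-1)/q\rceil$ bins, and pad it with zeros to $qm_i+1$ numbers. By~\eqref{eq:bins}, this takes at most $B$ bins and at most $qB+d=N$ items. Both claims now follow from Lemma~\ref{lem:groups}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:eth}]
Given an instance of \textsc{Multiway Partition}, let $B=n$ and $N=n+g$. Since $g<n$, we have $q=1$ and $d=g$, and every solution satisfies~\eqref{eq:bins}. Lemma~\ref{lem:embed} gives an equivalent \LBIF{} instance with $N\le2n$, $\rho=g-1$, and $p\le T$.

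Bringmann, D\"urr and W\k{e}grzycki~\cite[Theorems~1.1 and~8.1]{BDW} show that, under ETH, \textsc{Multiway Partition} cannot be solved in $2^{o(n)}T^{o(g)}$ time. This gives the first bound. Chen, Jansen and Zhang~\cite[Theorem~5]{CJZ} show that, under ETH, no $2^{\cO(T^{1-\varepsilon})}|I|^{\cO(1)}$-time algorithm decides whether an instance $I$ of scheduling on identical machines has makespan at most $T$. We may assume that the number $g$ of machines is at most the number of jobs. Adding unit jobs until the total is $gT$ gives an equivalent instance of \textsc{Multiway Partition} with at most $gT$ numbers. This gives the second bound.
\end{proof}

\subsection{Prescribed Numbers of Items and Bins}\label{sec:regimes}

\begin{proof}[Proof of Theorem~\ref{the:regimes}(a)]
If $\rho=0$, use Theorem~\ref{the:main}. If $\rho\ge1$ and $N>2B$, test all of the at most $N^N$ partitions against Lemma~\ref{lem:groups}(c).

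In the remaining case, $q=1$ and $\eta=B-d$. In a partition as in Lemma~\ref{lem:groups}(c), the values $m-1$ sum to $\eta$. A set with $m\ge2$ has $m+1\le3(m-1)$ items, so these sets have at most $3\eta$ items in total. We try all $N^{\cO(\eta)}$ choices for them.

The other items must form pairs with sums in $\{\ell-1,\ell\}$. Suppose that the smallest item $a$ is paired with $a'$ and the largest item $b$ with $b'$, in two different pairs. Then $a+b$ and $a'+b'$ both lie between $a+a'$ and $b+b'$, so we may pair $a$ with $b$ instead. It therefore suffices to sort these items, pair them from the outside in, and test the resulting partition.
\end{proof}

For the lower bounds, we reduce from $r$-\textsc{Sum}. Given positive integers $y_1,\dots,y_n,T$ and an integer $r$ with $2\le r\le n$, this problem asks for $r$ distinct indices whose numbers sum to $T$. It is NP-complete if $r$ is part of the input. P\u{a}tra\c{s}cu and Williams~\cite{PW} show that ETH excludes $n^{o(r)}$ time, even for numbers with $\cO(r\log n)$ bits. That is, under ETH there is no constant $c$ such that these instances can be solved in $\cO(n^c)$ time for every fixed $r$.

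\begin{lemma}\label{lem:universal}
There is an integer constant $C$ with the following property. Given an $r$-\textsc{Sum} instance $I$ of length $|I|$ and a pair $(N,B)$ with $N\ge|I|^C$ and $\eta(N,B)\ge2r$, we can construct in $N^{\cO(1)}$ time an \LBIF{} instance with exactly $N$ items and $B$ bins such that $\OPT=k$ if and only if $I$ has a solution.
\end{lemma}
\begin{proof}
Since $\eta>0$, we have $B<N$ and $d\ge2$. Both \textsc{Partition} and \textsc{3-Partition} are NP-hard~\cite{GJ}. So we can compute, in polynomial time, two instances $I_2$ and $I_3$ of \textsc{Multiway Partition} that are equivalent to $I$. The instance $I_2$ has $g=2$, and in every solution of $I_3$ all parts have three numbers. Let $\nu\ge3$, with $\nu=|I|^{\cO(1)}$, bound the number of integers in each of $I$, $I_2$, and $I_3$. Choose $C$ so that $N\ge3\nu^2$. Put $j=B-d\ge0$. Since $N=q(d+j)+d$, at least one of $q$, $j$, and $d$ is at least $\nu$.

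\emph{Case 1: $q\ge\nu$ or $j\ge\nu$.} Add $d-2$ pairs to $I_2$. This gives at most $\nu+2d\le 2d+(q-1)d+qj=N$ numbers. If $I_2$ has a solution, its two parts contribute at most $j+2$ to the sum in~\eqref{eq:bins}, and each pair contributes one. The total is at most $j+d=B$. Apply Lemma~\ref{lem:embed}.

\emph{Case 2: $d\ge\nu$ and $q\ge2$.} Add pairs to $I_3$ until $g=d$. This gives at most $3d\le N$ numbers. Each triple and each pair contributes one to the sum in~\eqref{eq:bins}, for a total of $d\le B$. Apply Lemma~\ref{lem:embed}.

\emph{Case 3: $d\ge\nu$ and $q=1$.} Here $N=2d+j$ and $j=\eta\ge2r$. If $j$ is small, almost all groups consist of two items and one bin, and we need a construction that uses both target loads. Replace each $y_i>T$ by $T+1$, and append copies of $T+1$ until there are $d+r-2$ numbers. Let $M=2N$ and $\ell=2M(T+1)$. We create
\begin{itemize}
\item for each $i$, two \emph{ordinary} items of sizes $My_i$ and $\ell-My_i$, called partners;
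\item two \emph{special} items of sizes $r(\ell-1)-MT$ and $MT-r$;
\item $j-2r+2$ \emph{fillers} of size $\ell-1$.
\end{itemize}
These are $2d+j=N$ items of positive size. Their total size is $(d-2)\ell+(j+2)(\ell-1)$. Since $B=d+j$ and $d\ge3$, exactly $d-2$ bins have target load $\ell$, and $j+2$ bins have target load $\ell-1$.

Suppose that $I$ has a solution. The $r$ corresponding items $My_i$ and the first special item have total size $r(\ell-1)$. So do their $r$ partners and the second special item. With $r$ bins of target load $\ell-1$ each, we obtain two balanced groups. Each of the other $d-2$ pairs of partners forms a balanced group with one bin of target load $\ell$. Thus $\OPT=k$ by Lemma~\ref{lem:groups}.

Conversely, suppose that there are $d$ disjoint balanced groups. At least two of them have no bin with target load $\ell$. Consider such a group, with $e$ special and $f$ ordinary items. It has one bin fewer than it has items, and each filler has the size of one bin. So its special and ordinary items have total size $(e+f-1)(\ell-1)$. Modulo $M$, ordinary sizes and $\ell$ vanish, while special sizes equal $-r$. Hence $e+f-1\equiv er\pmod M$. Both sides lie in $[-1,N]$, so
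\[
e+f-1=er .
\]
If $e=0$, then $f=1$ and this ordinary item has size zero, which is impossible. Therefore, each of the two groups has exactly one special item and exactly $r$ ordinary items. In the group with the first special item, the ordinary items sum to $MT$. All sizes $\ell-My_i$ exceed $MT$, and so does $M(T+1)$. Hence these $r$ items correspond to original numbers $y_i$, which solve $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:regimes}(b) and (c)]
For (b), suppose that \LBIF{} has a polynomial-time algorithm on the regime, and fix $r$. Given an $r$-\textsc{Sum} instance $I$, take the pair of the regime with index $|I|^C$. It satisfies $\eta\ge2r$ for all sufficiently long $I$. By Lemma~\ref{lem:universal}, we can then decide $I$ in polynomial time, with a degree that does not depend on $r$. This contradicts ETH.

For (c), let $r$ be part of the input. Since $r\le|I|$, a pair of the regime with a suitable index $|I|^{\cO(1)}$ satisfies both $N\ge|I|^C$ and $\eta\ge2r$. Lemma~\ref{lem:universal} is then a polynomial-time reduction from an NP-complete problem.
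\end{proof}

\section{Concluding Remarks}\label{sec:con}

Theorem~\ref{the:main} extends the exact algorithm of Bals et al.\ to every number of bins, at an additive cost that depends only on $\rho$ and $p$. Theorem~\ref{the:regimes} shows where polynomial time is possible without any restriction on the sizes. Algorithm~\ref{alg:window} needs only a queue and could be used directly in load-balancing software. The second phase is mainly of theoretical interest, and we have not optimized the constants in its exponent.

Two questions remain. The first is to close the gap between $p^{\cO(p)}$ and the lower bound $2^{p^{1-\varepsilon}}$. The second is to find a lower bound for each joint growth rate of $\rho$ and $p$, since Theorem~\ref{the:eth} treats the two exponents separately.

\end{document}
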